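# Stiffness Makes the Time Warp Edit Distance Indexable

Claude

*Autonomous unpublished manuscript*

**JANUARY 2027**

**Abstract**: The Time Warp Edit Distance (TWED) was designed as an elastic metric for searching collections of time series. We prove that its stiffness makes efficient search possible, however long the series are. Suppose that the local mean speed of the values is at most $\kappa$ times the stiffness. Then a $(1+\varepsilon)$-approximate nearest neighbor among $N$ series can be found with $O(\log N)$ distance evaluations in polynomial space, or with $N^{1-\Omega(1)}$ evaluations in near-linear space. The exponents depend only on $\kappa$ and $\varepsilon$, and not on the lengths, the dimension or the time stamps. The same holds for dynamic time warping on bounded, regularly sampled series once a stiffness term is added. With a Sakoe–Chiba band in place of that term, no approximation factor is achievable unless the Strong Exponential Time Hypothesis fails.

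# I. Introduction

Marteau's distance $\delta_{\lambda,\gamma}$ [1][2] has a gap penalty $\lambda$ and a stiffness $\gamma$, which charges every match in proportion to the time difference it spans. It was made a metric so that searches could be pruned with the triangle inequality and with down-sampled series. This pruning, like later lower-bound filters [3], comes with no worst-case guarantee. In fact, exact subsequence search under TWED has no efficient index under the Strong Exponential Time Hypothesis (SETH) [4].

The known approximate indexes degrade with the length $n$ of the series. For dynamic time warping (DTW) they lose a factor of order $n$ [5], or take space exponential in $n$ [6][7]. Embedding the edit distance into $L_1$ loses a factor $\exp(\Theta(\sqrt{\log n\log\log n}))$ [8][9]. The general indexes for sums of metrics lose a factor that grows with $N$ [10].

We show that stiffness removes the dependence on $n$ from both the approximation factor and the exponents. We know of no earlier $(1+\varepsilon)$-approximate index with this property for an elastic distance between long series. The only hypothesis is a bound on the local variation of the values, defined in Section II. The results come in the following order.

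1. <u>Proposition 1</u>: $\delta_{\lambda,\gamma}$ is nearly a sum over independent blocks.

2. <u>Proposition 2</u>: the distance within a block can be estimated from short codes, however many samples the block holds.

3. <u>Proposition 3</u>: the whole sum can be estimated from short codes computed relative to a pivot.

4. <u>Proposition 4</u>: such sums can be indexed.

5. <u>Proposition 5</u> (main result): $\delta_{\lambda,\gamma}$ has $(1+\varepsilon)$-approximate indexes whose exponents do not depend on the length.

6. <u>Proposition 6</u>: stiffness also makes DTW indexable, and a band does not.

Several tools are borrowed. Random cutting is the shifting method [11], with relatives for banded alignment [12] and for transport costs [13]. Cauchy projections and their cosine estimator come from [14][15]. Proposition 3 uses precision sampling [16], and codes taken relative to a centre appear in [17] for $L_p$ norms. Tabulating all short codes is the method of [18], and random pivots go back to [19].

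# II. Definitions

**The distance.** A time series $A$ is a finite sequence of samples $(a_i,t_i)\in R^k\times R$, with $a_0=0$ and $0=t_0<t_1<\dots$. Throughout, $\|\cdot\|$ is the $L_1$ norm, $\lambda\ge0$ and $\gamma>0$. The $i$-th *segment* of $A$ and its deletion cost are

$$x_i=(a_{i-1},\gamma t_{i-1},a_i,\gamma t_i),\qquad w(x_i)=\lambda+\|a_i-a_{i-1}\|+\gamma(t_i-t_{i-1}).$$

Matching two segments $x,y$ costs $\|x-y\|$, and

$$|w(x)-w(y)|\le\|x-y\|. \tag{1}$$

Let $X,Y$ be sequences of segments, not necessarily adjacent ones. An *alignment* deletes an index set $D$ from $X$ and an index set $E$ from $Y$, leaving sequences of equal length, and matches these in order. Its cost is

$$w(D)+w(E)+\|(X\setminus D)-(Y\setminus E)\|.$$

Let $\delta(X,Y)$ be the least cost. Composing alignments and using (1) gives the triangle inequality for $\delta$. Applied to the segments of two series, $\delta$ is $\delta_{\lambda,\gamma}$, with $\lambda$ charged on the borders of the table too. Section VII discusses other border conventions.

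*Undoing* a match means deleting both its segments. By (1), this raises the cost by

$$g(x,y)=w(x)+w(y)-\|x-y\|\le2\min(w(x),w(y)). \tag{2}$$

**The class $U_\kappa$.** Fix $\kappa\ge1$, and $\Delta\ge0$ such that $\mu=\lambda+\gamma\Delta>0$. A series belongs to $U_\kappa$ if all its gaps $t_i-t_{i-1}$ are at least $\Delta$ and, for every $t$,

$$\sum_{i:\ t\le t_i<t+\mu/\gamma}\|a_i-a_{i-1}\|\le\kappa\mu. \tag{3}$$

Thus its mean speed over a window of duration $\mu/\gamma$ is at most $\kappa\gamma$. It has *short gaps* if no gap exceeds $\kappa\mu/\gamma$. Here are three examples.

- Series sampled with step $\Delta$, with jumps at most $c$, have $\kappa=\max(1,2c/(\gamma\Delta))$, for every $\lambda\geq0$.
- For $\lambda>0$, signals starting at $0$ with slope at most $c$ have $\kappa=\max(1,2c/\gamma)$ under any sampling with gaps at most $\lambda/\gamma$, however dense.
- For $\lambda>0$, all sequences of unmarked events ($a_i=0$) have $\kappa=1$.

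Warping matters on this class. For the series $0101\dots$ and $1010\dots$ with $\lambda=0$ and unit step, the $L_1$ distance exceeds $\delta$ by a factor of order $1/\gamma$.

**Indexes.** We store $N\geq 2$ series. They and the query $Q$ have at most $n$ samples each. We count operations on real numbers, including elementary functions and random draws. One *evaluation* means $O(kn^2)$ operations, the cost of the usual dynamic program. Hidden constants may depend on $\kappa$, on $K$ below and on the accuracy, except in exponents, where they are absolute. Probabilities refer to a fixed query.

**$K$-sums.** Let $K\ge2$. A *$K$-sum* on a class of series is a function $f=\sum_b f_b$ whose terms are symmetric, non-negative, zero on equal arguments, and satisfy the following conditions. The indices $b$ are called *blocks*.

- *(S1)* $|f_b(A,B)-f_b(A,C)|\le K f_b(B,C)$.
- *(S2)* For every $r>0$ and $0<\theta<1$ there is a random encoding of series into $(K/\theta)^{O(1)}$ bits. Given the codes of $A$ and $B$, made with the same random numbers, a decoder that knows neither $b$ nor $r$ estimates $\min(f_b(A,B)/r,1)$ within $\theta$, with probability at least $1-\theta$.
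- *(S3)* Each series *occupies* at most $n$ blocks, and $f_b(A,B)=0$ unless $A$ or $B$ occupies $b$. One evaluation yields all the terms $f_b(A,B)$. A code takes $O(kn)$ operations and $O(kn)$ random numbers, and the same numbers serve for all $b$ and $r$.

Summing (S1) shows that $f$ satisfies the same inequality.

Finally, a sequence of segments is *$V$-tame in the unit $m$* if $m\le w(x_i)\le Vm$ for all $i$, and its variation $\sum_i\|x_{i+1}-x_i\|$ is at most $Vm$.

# III. Proposition 1: $\delta_{\lambda,\gamma}$ is nearly a sum over independent blocks

*Proposition 1:* Let $0<\eta\le1/8$. There is a random partition of the set of all segments into blocks with the following properties. Write $A_b$ for the subsequence of the segments of $A$ in block $b$, and put $\delta^*(A,B)=\sum_b\delta(A_b,B_b)$. For all $A,B\in U_\kappa$:

- *P1:* $\delta(A,B)\le(1+\eta)\,\delta^*(A,B)$ always.
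- *P2:* $\mathbb E\,\delta^*(A,B)\le(1+8\eta)\,\delta(A,B)$.
- *P3:* $A_b$ is $V$-tame in a unit independent of $A$, where $V=48\kappa^2e^{1/\eta}/\eta^2$.

For series with short gaps, one can take $V=48\kappa^2/\eta^2$.

*Proof:* Rescale values and time so that $\mu=\gamma=1$. Then $\lambda\le1$, and every jump is at most $\kappa$ by (3). Let $[t_x^-,t_x^+]$ be the time interval of a segment $x$, and $\ell_x$ its duration. Define the signed overlap $o(x,y)=\min(t_x^+,t_y^+)-\max(t_x^-,t_y^-)$. Then

$$\max(1,\ell_x)\le w(x)\le2\kappa+\ell_x,$$

$$\|x-y\|\ge|t_x^--t_y^-|+|t_x^+-t_y^+|=\ell_x+\ell_y-2o(x,y), \tag{4}$$

and therefore

$$g(x,y)\le4\kappa+2o(x,y). \tag{5}$$

Draw $\xi,\xi'$ independently and uniformly from $[0,1)$. Put $L=6\kappa/\eta$ and $L_j=Le^{(j+\xi)/\eta}$ for $j\ge0$. The *level* of $x$ is the least $j$ with $\ell_x\le L_j$. Its *cell* is $\lfloor\eta t_x^+/L_j+\xi'\rfloor$. A block consists of the segments with a given level and cell. For short gaps we set $\xi=0$ instead, and all segments have level $0$.

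*P1: assembling the blocks*

Take an optimal alignment in every block. Each match has $g\ge0$, so $o\ge-2\kappa$ by (5).

Undo the matches of level at least $1$ that have $o\le2\kappa$. Such a match has $g\le8\kappa$ by (5), and its cost is at least $2L-4\kappa\ge8\kappa/\eta$ by (4). The total cost is now at most $(1+\eta)\delta^*(A,B)$.

It remains to check that no two surviving matches cross. Suppose that $(x,y)$ and $(x',y')$ are matches, with $x$ before $x'$ in $A$ and $y'$ before $y$ in $B$. Then

$$o(x,y)+o(x',y')\le(t_x^+-t_y^-)+(t_{y'}^+-t_{x'}^-)\le0.$$

If either match had level at least $1$, the left side would be positive. So both have level $0$. Cells are non-decreasing in time, so all four segments lie in the same cell. But matches within one block do not cross.

*P2: cutting an alignment*

Take an optimal alignment of $A$ and $B$, and undo the matches that join different blocks. What remains is an alignment in every block. Consider a match $(x,y)$ of cost $c$, with $\ell_x\le\ell_y$.

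**1st Case:** the levels differ. Put $\ell=\max(\ell_x,L)$. Some $L_j$ must lie in $[\ell,\ell_y)$. This requires $\ell_y>\ell$ and has probability at most

$$\eta\ln(\ell_y/\ell)\le\eta(\ell_y-\ell)/\ell\le\eta c/\ell.$$

By (2), $g(x,y)\le2(2\kappa+\ell_x)\le4\ell$.

**2nd Case:** both levels equal $j$ and the cells differ. Given $\xi$, this has probability at most $\eta|t_x^+-t_y^+|/L_j\le\eta c/L_j$. By (2), $g(x,y)\le4L_j$.

The expected increase is thus at most $8\eta c$. Summing over the matches proves P2.

*P3: tameness*

Let $b$ have level $j$. Consider all the segments of $A$ from the first member of $A_b$ to the last. They end within a time interval of length $L_j/\eta$. By (3), their jumps total at most $2\kappa L_j/\eta$. Their durations total at most $L_j+L_j/\eta$. So they form a polygonal line of length at most $4\kappa L_j/\eta$.

The variation of $A_b$ is that of its starting points plus that of its end points, hence at most $8\kappa L_j/\eta$. Its deletion costs are at most $2L_j$. Take the unit $1$ if $j=0$, and the unit $L_{j-1}$ otherwise. $\square$

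# IV. Proposition 2: the distance within a block can be estimated from short codes

A block may contain arbitrarily many samples, so its alignments cannot be enumerated. We show that a bounded number of them suffice.

*Proposition 2:* Let $V\geq2$. On sequences that are $V$-tame in a common unit, $\delta$ satisfies (S2) with $K=V$. A code takes $O(kn)$ operations and random numbers.

*Proof:* Rescale so that the unit is $1$. Put

$$\zeta=\theta/27,\qquad h=\max(1,\lfloor\zeta r/V\rfloor),\qquad J=\lfloor2V/\zeta\rfloor+1.$$

Then $(h-1)V\le\zeta r$ and $r/h\le2V/\zeta$. Drop fewer than $h$ segments from the end of each sequence, so that its length is a multiple of $h$. This changes $\delta(X,Y)$ by at most $2\zeta r$. From now on, $X$ and $Y$ denote the shortened sequences.

*P1: moving deletions*

Put $v_j=\|x_{j+1}-x_j\|$ and $D(j)=|D\cap\{1,\dots,j\}|$. If $|D|=|D'|$, then

$$\max\big\{\|(X\setminus D)-(X\setminus D')\|,\ |w(D)-w(D')|\big\}\le\sum_jv_j\,|D(j)-D'(j)|. \tag{6}$$

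To see this, pair the elements of $D$ and $D'$ in increasing order. Exactly $|D(j)-D'(j)|$ pairs have one element at most $j$ and the other above $j$. The same count holds for the complements of $D$ and $D'$. The distance between two paired segments is at most the sum of the $v_j$ between them. Summing over the pairs, and using (1) for $w$, gives (6).

Hence replacing $D$ by $D'$ in an alignment changes its cost by at most twice the right side of (6).

*P2: few deletion patterns suffice*

Divide $X$ into *chunks* of $h$ consecutive segments. Group the chunks into *runs* from left to right. A run starts with one chunk, and is extended as long as its internal variation stays at most $\zeta$. Every run but the last, together with the next chunk, has variation above $\zeta$. Each $v_j$ is counted at most twice in this way, so there are at most $J$ runs.

A *pattern* deletes an initial group of chunks from each run, and at most $J$ chunks in all. There are at most $\binom{2J}{J}\le4^J$ patterns. Define those of $Y$ in the same way.

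We claim that if $\delta(X,Y)\le r$, then some pair of patterns is an alignment of cost at most $\delta(X,Y)+14\zeta r$. Start from an optimal alignment $(D,E)$. Since $w\ge1$, it deletes at most $r$ segments. Modify it in three steps.

1. Undo fewer than $h$ matches, so that the number of matches is a multiple of $h$. This costs at most $2(h-1)V\le2\zeta r$. Now $|D|/h$ and $|E|/h$ are integers, each at most $J$, and $|D|+|E|\le2r$.

2. Replace $D$ by the union of chunks $D'$ defined by $D'(ch)=h\lfloor D(ch)/h\rfloor$ for all integers $c$. This set exists because the floor increases by $0$ or $1$ with $c$. We have $|D'|=|D|$ and $|D(j)-D'(j)|\le2(h-1)$. By (6), the cost rises by at most $4\zeta r$. Treating $E$ likewise gives $8\zeta r$ in all.

3. Within each run, move the deleted chunks to the front. The count $D'(j)$ changes only inside runs of at least two chunks, and by at most the number of deletions in that run. These runs have variation at most $\zeta$. By (6), doing this in both sequences costs at most $2\zeta(|D|+|E|)\le4\zeta r$.

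This proves the claim.

*P3: the code*

Give each segment one more coordinate, equal to $r$, and pad sequences with zeros. Distances between sequences of equal length are unchanged, while sequences of different lengths are now at distance at least $r$. Define, for every pair of patterns,

$$F(D,E)=w(D)+w(E)+\|(X\setminus D)-(Y\setminus E)\|.$$

By P2, $\min(1,\min F/r)$ is within $14\zeta$ of $\min(\delta(X,Y)/r,1)$.

Let $C$ have independent standard Cauchy coordinates, and put $\varphi(Z)=\langle C,Z\rangle/r$. The characteristic function of the Cauchy law gives

$$\mathbb E\cos(\varphi(Z)-\varphi(Z'))=e^{-\|Z-Z'\|/r}. \tag{7}$$

The vector $X\setminus D$ is the sum, over the runs, of the surviving part of each run moved to its new position. Such a part is determined by the run, the number of chunks deleted in it, and the number deleted before it. So $\varphi(X\setminus D)$ is a sum of at most $J$ entries from a list of at most $J(J+1)^2$ numbers.

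The code of $X$ contains:

- the number of runs, and the number of chunks in each, capped at $J$;
- the value $\min(w/r,1)$ of every initial group of at most $J$ chunks of a run, within $\zeta/J$;
- the above list modulo $2\pi$, within $\zeta/J$, for $\lceil2\zeta^{-2}\ln(2\cdot16^J/\theta)\rceil$ independent draws of $C$.

It has $(V/\theta)^{O(1)}$ bits, and takes $O(kn)$ operations and random numbers.

For every pair of patterns, the decoder averages the cosines in (7). By Hoeffding's inequality, with probability at least $1-\theta$ all these averages are within $\zeta$ of their means. Rounding adds $2\zeta$.

The decoder clamps each average to $[1/e,1]$ and applies $-\ln$. This map is $e$-Lipschitz, so it yields $\min(\|(X\setminus D)-(Y\setminus E)\|/r,1)$ within $9\zeta$. The decoder then adds the deletion costs, known within $2\zeta$, caps the result at $1$, and minimizes over the pairs. The total error is at most $(2+14+9+2)\zeta=\theta$. $\square$

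# V. Proposition 3: a sum can be estimated from short codes relative to a pivot

Two series may differ in very many blocks and at very different scales. Their distances to a common pivot $P$ let them agree, without communicating, on which block to describe.

*Proposition 3:* Let $f$ be a $K$-sum and $0<\theta<1$. There is an integer $s=(K/\theta)^{O(1)}$, $s\geq2$, with the following property. For every series $P$, radius $R>0$ and integer $\nu\ge1$, the series $Z$ with $f(Z,P)\le R$ have random codes of $s\nu$ bits. From the codes of $A$ and $B$ one can estimate $f(A,B)$ with error less than $\theta R$, except with probability $2^{-\nu}$.

*Proof:* Put $\alpha_b=f_b(A,P)$, $\beta_b=f_b(B,P)$ and $\omega_b=\alpha_b+\beta_b-f_b(A,B)$. Then

$$f(A,B)=f(A,P)+f(B,P)-\sum_b\omega_b. \tag{8}$$

By (S1), $|f_b(A,B)-\alpha_b|\le K\beta_b$, and symmetrically. Hence

$$|\omega_b|\le2K\min(\alpha_b,\beta_b). \tag{9}$$

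*One trial.* Let $\tau=\theta/(70K)$ and $G=KR/\tau$. Draw independent numbers $u_b$ uniformly from $(0,G)$. A series $Z$ *selects* $b$ if $u_b\le2Kf_b(Z,P)$.

If $Z$ selects exactly one block $b$, and $f_b(Z,P)\le u_b/\tau$, its message consists of:

- the number $f_b(Z,P)/u_b$, within $\tau$;
- its code (S2) for block $b$, with $r=2Ku_b/\tau$ and accuracy $\tau^2/K$.

Otherwise its message is blank.

Suppose that both messages describe the same block $b$. Then $f_b(A,B)\le\alpha_b+K\beta_b\le r$. So, except with probability $\tau^2$, they give an estimate $z$ of $\omega_b/u_b$ within $4\tau$.

The decoder computes $z$ whenever neither message is blank, and outputs $\chi=\operatorname{sign}z$ if $|z|>1$. In all other cases it outputs $\chi=0$. We compare $\chi$ with

$$\chi_0=\sum_{b:\ u_b<|\omega_b|}\operatorname{sign}\omega_b,\qquad\text{for which}\quad\mathbb E\chi_0=\frac1G\sum_b\omega_b.$$

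Let $H$ be the number of blocks selected by $A$ or $B$. It is a sum of independent indicators, with $\mathbb EH\le4KR/G=4\tau$. By (9), every block counted in $\chi_0$ is selected by both series. There are four exceptional cases.

**1st Case:** $H\ge2$. Then $|\chi-\chi_0|\le1+H\le3\binom H2$. This contributes at most $3(4\tau)^2/2=24\tau^2$ to $\mathbb E|\chi-\chi_0|$.

**2nd Case:** $u_b<\tau\max(\alpha_b,\beta_b)$ for some $b$. This has probability at most $2\tau R/G\le2\tau^2$.

**3rd Case:** $|\omega_b|/u_b$ is within $4\tau$ of $1$ for some $b$. Then $u_b$ lies in an interval of length at most $9\tau|\omega_b|$. Since $\sum_b|\omega_b|\le2KR$, this has probability at most $18\tau^2$.

**4th Case:** $H=1$ and the estimate (S2) fails. This has probability at most $\tau^2$.

Outside these cases, $\chi=\chi_0$. Indeed, if no block is selected by both series, both quantities vanish. If the unique selected block is selected by both, then neither message is blank, and $z$ lies on the correct side of $\pm1$.

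When $H\le1$ we have $|\chi-\chi_0|\le2$. Therefore $\mathbb E|\chi-\chi_0|\le(24+2\cdot21)\tau^2=66\tau^2$.

*Repetition.* The code consists of $\nu\lceil4\tau^{-4}\rceil$ independent trials, together with $f(Z,P)/R$ within $\tau$. By Hoeffding's inequality, the mean of the outputs is within $\tau^2$ of $\mathbb E\chi$, except with probability $2e^{-2\nu}\le2^{-\nu}$. Multiplying it by $G$ and using (8) estimates $f(A,B)$ with error at most

$$67G\tau^2+2\tau R\le69K\tau R<\theta R.\qquad\square$$

# VI. Proposition 4: every $K$-sum can be indexed

*Proposition 4:* Let $f$ be a $K$-sum and $0<\sigma\le1/2$. There are an integer $s=(K/\sigma)^{O(1)}$ and two indexes, each built in time polynomial in its size, that return with probability at least $0.98$ a stored series $X$ with

$$(1-\sigma)f(Q,X)\le\min_{X'}f(Q,X').$$

- The first takes space $O(knN\log N)$. A query takes $O(N^{1-1/(3s)})$ evaluations in expectation.
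- The second takes space $O(knN\log N+N^{O(s)})$. A query takes $O(\log N)$ evaluations and $O(kn\log^2N)$ further operations.

*Proof:* Use Proposition 3 with $\theta=\sigma/(18K)$ and with $\nu=O(\log N)$ specified below. The same random numbers serve for all $P$ and $R$, the $u_b$ being rescaled with $R$. We store these numbers only for the blocks occupied by stored series. A query draws them afresh for any other block it occupies. By (S3), the storage is $O(knN\log N)$, and a code costs one evaluation plus $O(kn\log N)$ operations.

Call a power of two $R$ *relevant* to a pair $(P,X)$ if

$$f(X,P)\le R\le6K^2f(X,P)/\sigma.$$

Each pair has $O(1)$ relevant radii. For $\rho>0$, let $R(\rho)$ be the power of two in $[3K\rho,6K\rho)$. Say that $X$ *passes* if the estimate of $f(Q,X)$, made with the pivot $P$ and the radius $R(\rho)$, is below $(1-2\sigma/3)\rho$. A successful estimate has error less than $\sigma\rho/3$, so in that case:

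- *(a)* if $f(Q,X)\le(1-\sigma)\rho$, then $X$ passes;
- *(b)* if $X$ passes, then $f(Q,X)<(1-\sigma/3)\rho$.

We also use the following fact.

- *(c)* If $f(Q,X)\le(1-\sigma)\rho$, $f(Q,P)\ge\rho$ and $f(X,P)\le2K\rho$, then $R(\rho)$ is relevant to $(P,X)$.

Indeed, (S1) gives $Kf(X,P)\ge f(Q,P)-f(Q,X)\ge\sigma\rho>\sigma R(\rho)/(6K)$.

*P1: near-linear space*

Let $\nu=\lfloor(\log_2N)/(3s)\rfloor$. If $\nu<7$, then $N$ is bounded and we scan the collection.

Otherwise, draw $M=\lceil N^{1/3}\rceil$ pivots independently and uniformly from the collection. Attach every $X$ to its nearest pivot $P(X)$. For each relevant $R$, store $X$ under its code for $(P(X),R)$. Series with the same pivot, radius and code form a *bucket*. A pivot and a radius have at most $2^{s\nu}\le N^{1/3}$ buckets.

A query first finds its nearest pivot $P_0$, at distance $\rho$, and returns it if $\rho=0$. Otherwise, for each pivot $P$ with $f(Q,P)\le R(\rho)$, it tests all the buckets of $(P,R(\rho))$ and evaluates $f$ on the members of those that pass. It returns the best series seen, pivots included.

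Let $X$ be a nearest neighbor of $Q$. If $f(Q,X)>(1-\sigma)\rho$, then $P_0$ is a correct answer. Otherwise, by (S1),

$$f(X,P(X))\le f(X,P_0)\le2K\rho,\qquad\rho\le f(Q,P(X))\le3K\rho.$$

So the query examines $P(X)$, and by (c) it tests a bucket containing $X$. By (a), this bucket passes except with probability $2^{-7}$.

The expected number of series strictly closer than $\rho$ is at most $\sum_{i=1}^N(1-i/N)^M\le N^{2/3}$. By (b), any other series passes with probability at most $2^{-\nu}\le2N^{-1/(3s)}$. Encoding the query and testing the $O(N^{2/3})$ buckets also fit within the stated bound.

*P2: logarithmic query cost*

Let $\nu=\lceil2\log_2N\rceil+7$, and put the collection in a uniformly random order. Build a table for every stored $P$ and every $R$ relevant to some pair $(P,X)$. The table has one entry for each of the $2^{s\nu}$ possible query codes. An entry lists the stored series $X$ with $f(X,P)\le R$, sorted by their estimated distance to the query. For each prefix of this list, it also records the member that comes first in the random order. The $O(N^2)$ tables take space $O(N^{2s+3})$.

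A query walks from an arbitrary stored series $P_1$. At step $i$ it computes $\rho_i=f(Q,P_i)$. It returns $P_i$ if $\rho_i=0$, if there is no table for $(P_i,R(\rho_i))$, or if no series in that table passes. Otherwise it moves to the passing series $P_{i+1}$ that comes first in the random order, found by binary search.

For a fixed $Q$, each possible $P_i$ determines its radius. So at most $N^2$ estimates matter, and all succeed with probability at least $0.99$. Assume that they do, and put

$$S_i=\{X:\ f(Q,X)\le(1-\sigma)\rho_i\}.$$

Let $\rho_i>0$. By (S1), each $X\in S_i$ has $f(X,P_i)\le2K\rho_i$. By (c) and (a), the table exists and $X$ passes. So the walk stops only at a correct answer.

We now bound its length. By (b), and since $(1-\sigma/3)^4\le1-\sigma$, every series passing at step $i+3$ belongs to $S_i$. Suppose that step $i+4$ is reached with $\rho_{i+4}>0$. Then $S_i$ is not empty. Let $Z$ be its first member in the random order. If $Z\in S_{i+3}$, then $Z$ passes at step $i+3$, so $P_{i+4}=Z$ and $Z\notin S_{i+4}$. If $Z\notin S_{i+3}$, then again $Z\notin S_{i+4}$, because the sets decrease. Thus the first member of $S_i$ is eliminated for good every four steps.

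Sort the collection by distance to $Q$. Each $S_i$ is a prefix of this list, so its first member is a prefix minimum of a random permutation. The expected number of prefix minima is at most $1+\ln N$. By Markov's inequality, the walk ends within $O(\log N)$ steps with probability at least $0.99$, and we cut it off at that bound. $\square$

# VII. Proposition 5: $\delta_{\lambda,\gamma}$ has indexes whose exponents do not depend on the length

*Proposition 5 (main result):* For all $\kappa\ge1$ and $0<\varepsilon\le1$ there is a number $s=s(\kappa,\varepsilon)$ with the following property. Any $N$ series of $U_\kappa$ can be preprocessed in polynomial time so that, given $Q\in U_\kappa$, one finds with probability at least $0.9$ a stored series $X$ with

$$\delta_{\lambda,\gamma}(Q,X)\le(1+\varepsilon)\min_{X'}\delta_{\lambda,\gamma}(Q,X').$$

This can be done with either of the following costs:

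1. space $O(knN\log N)$, and $O(N^{1-1/s})$ evaluations per query in expectation;
2. space $O(knN\log N+N^s)$, and $O(\log N)$ evaluations plus $O(kn\log^2N)$ operations per query.

For short gaps, $s=(2\kappa/\varepsilon)^{O(1)}$. For arbitrary gaps, $s=\kappa^{O(1)}2^{O(1/\varepsilon)}$. In both cases $s$ does not otherwise depend on $\lambda$, $\gamma$, $k$, $n$ or the time stamps.

*Proof:* Draw the partition of Proposition 1 with $\eta=\varepsilon/4000$. Then $\delta^*$ is a $V$-sum on $U_\kappa$. Condition (S1) is the triangle inequality, (S2) is Proposition 2, and (S3) holds when a series is said to occupy the blocks that contain its segments. Apply Proposition 4 to $\delta^*$ with $\sigma=\varepsilon/4$.

Let $X^\circ$ be a nearest neighbor of $Q$ for $\delta$. By Proposition 1, the quantity $(1+\eta)\delta^*(Q,X^\circ)-\delta(Q,X^\circ)$ is non-negative, with mean at most $10\eta\,\delta(Q,X^\circ)$. By Markov's inequality, with probability at least $0.99$,

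$$(1+\eta)\,\delta^*(Q,X^\circ)\le(1+\varepsilon/4)\,\delta(Q,X^\circ).$$

When this holds and the index succeeds, its answer $X$ satisfies

$$\delta(Q,X)\le(1+\eta)\,\delta^*(Q,X)\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\,\delta(Q,X^\circ)\le(1+\varepsilon)\,\delta(Q,X^\circ).$$

The bounds on $s$ follow from those on $V$, after enlarging $s$ by a constant factor. $\square$

**Border conventions.** The border values printed in [1] omit $\lambda$, which breaks the triangle inequality. For $\lambda=2$ and $\gamma=1/2$, the constant series $1$ and $-1$ at times $1,2,3$ are then at distance at least $6$, yet each is at distance $5/2$ from the empty series.

In [2] the border values are infinite, which forces the first samples to be matched. That distance is the $L_1$ distance between the points $(a_1,\gamma t_1)$ of the two series, plus $\delta$ on the remaining segments. The first term is one more block, coded by (7), so Proposition 5 also holds for this version.

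# VIII. Proposition 6: stiffness makes DTW indexable, and a band does not

Marteau proposed stiffness as an alternative to a hard limit on time differences [2], such as the band of [20]. We show that this choice decides whether DTW can be indexed.

A warping path $\pi$ goes from $(1,1)$ to $(n,n)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. For series $a,b$ of length $n$, put

$$DTW_\gamma(a,b)=\min_\pi\sum_{(i,j)\in\pi}\big(\|a_i-b_j\|+\gamma|i-j|\big).$$

*Proposition 6:*

- *P1:* Let $\gamma>0$ and $\kappa\geq1$. For series with values in a set of diameter at most $\kappa\gamma$, the conclusion of Proposition 5 holds for $DTW_\gamma$, with $s=(2\kappa/\varepsilon)^{O(1)}$.
- *P2:* Take $\gamma=0$ and restrict the paths to $|i-j|\le W$, for a fixed integer $W\ge1$. Assume SETH for randomized algorithms. Then no index with polynomial preprocessing time and query time $N^{1-\Omega(1)}n^{O(1)}$ achieves any finite approximation factor, even on binary series.

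*Proof:*

*P1: stiffness*

Rescale so that $\gamma=1$. Let $\eta=\varepsilon/4000$ and $T=\lceil2\kappa/\eta\rceil$. Cut the indices into intervals of length $T$, with a uniformly random offset. Let $f_I$ be $DTW_1$ on the interval $I$, and put $f=\sum_If_I$. Concatenating paths gives $DTW_1\le f$.

Conversely, take an optimal path $\pi$ and clamp both its coordinates to $I$. After repetitions are removed, this is a warping path for $I$. Each of its points is the image of a point of $\pi$ with a coordinate in $I$. This holds for the initial corner, and afterwards the image moves only when a coordinate advances inside $I$.

A point $(i,j)$ with both coordinates in one interval thus contributes its own cost once. Any other point contributes to at most two intervals, and at most $2\kappa+|i-j|$ in total. The latter case has probability at most $|i-j|/T$, so the expected increase is at most $\eta|i-j|$. Hence $\mathbb Ef\le(1+\eta)DTW_1$.

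We check that $f$ is a $K$-sum with $K=\kappa T^2$. A non-diagonal path costs at least $1$, and $\|b_I-c_I\|\le\kappa T$. So $\|b_I-c_I\|\le\kappa Tf_I(b,c)$. A path uses each index at most $T$ times, so

$$|f_I(a,b)-f_I(a,c)|\le T\|b_I-c_I\|\le Kf_I(b,c).$$

This is (S1).

For (S2), encode $|I|$, a rounding of $\min(1/r,1)$, and the rounded values of $\langle C,a_i\rangle/r$ modulo $2\pi$ for $i\in I$ and $(T/\theta)^{O(1)}$ draws of $C$. As in Proposition 2, with probability at least $1-\theta$ the decoder obtains all the numbers $\min(\|a_i-b_j\|/r,1)$ and $\min(|i-j|/r,1)$ within $\theta/(4T)$. A path has fewer than $2T$ points, so this determines $\min(f_I(a,b)/r,1)$ within $\theta$.

Condition (S3) is clear, and the proof of Proposition 5 now applies.

*P2: band*

This part is a reduction of a standard type, included for contrast. We use the following consequence of randomized SETH ([21]; see [4, Lemma 2.3]). For all $q\ge1$ and $0<\alpha<1$ there is $c$ such that $N$ binary vectors of dimension $\lceil c\log_2N\rceil$ cannot be preprocessed in time $O(N^q)$ so as to decide, in time $O(N^{1-\alpha})$, whether one of them is orthogonal to a query.

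Encode each coordinate by a word $0^z1^{2W+2-z}$ and concatenate the words. Use $z=W+1$ for a zero, $z=1$ for a one in a stored vector, and $z=2W+1$ for a one in the query.

A path of cost zero must leave corresponding runs of equal symbols simultaneously. For each coordinate it therefore visits the offset $z-z'$, where $z$ and $z'$ describe the two words. This offset is outside the band exactly when both bits are ones. Conversely, if all these offsets lie in the band, then joining the ends of corresponding runs by diagonal steps followed by straight steps gives a path of cost zero within the band.

So the distance is zero exactly for orthogonal vectors. Any finite approximation factor detects this, and $n=O(\log N)$. $\square$

# IX. Conclusion

For series whose local mean speed is at most a fixed multiple of the stiffness, we have proved that:

- TWED is, up to a factor arbitrarily close to $1$, a sum over blocks that can each be described by a short code;
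- a $(1+\varepsilon)$-approximate nearest neighbor can be found with logarithmically many evaluations in polynomial space, or with sublinearly many in near-linear space;
- the same guarantees hold for DTW with stiffness on bounded, regularly sampled series, and fail for DTW with a band under SETH.

The exponents obtained are large, and we make no claim of practical speed. We have not determined their best dependence on $\kappa$, nor whether the factor $2^{O(1/\varepsilon)}$ is needed for arbitrary gaps. The positive results do not cover zero stiffness.
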